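\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Simpler Regret Proof for the Extreme-Region Upper Confidence Bound Bandit by Counting Pairs of Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In automatic machine learning (AutoML), several candidate algorithms compete for one budget of trials. The extreme-region upper confidence bound (ER-UCB) strategy of Hu, Yu and Liao divides $n$ trials among $K$ candidates with regret $O(K\ln n)$. The standard route to such a bound splits each trial into three cases, takes union bounds over the random sample sizes, and sums over the trials. In this paper, we replace these steps with one count. Beyond a logarithmic allowance, each pull of a suboptimal arm marks a different element of a set of bad pairs of sample sizes. This set depends on the feedbacks alone and has finite expected size. We recover the regret theorem for every $\alpha>2$ and general $\psi$, with the same logarithmic term. The additive constant falls from $\frac{\alpha+2}{\alpha-2}$ to $1+\frac{4}{(\alpha-1)(\alpha-2)}$.
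\end{abstract}

\section{Introduction}

An AutoML system has to choose a learning algorithm and tune it. If every candidate is tuned by random search, then its scores are independent draws from a fixed distribution, and dividing the budget is a multi-armed bandit problem. Only the best configuration is kept, so a candidate is valuable when it often scores high, whatever its mean score.

Hu, Yu and Liao~\cite{hu} designed ER-UCB for this purpose. It ranks the arms by a first moment plus a multiple of the root of a second moment. Their main theorem bounds the expected number of high scores that the strategy loses by $O(K\ln n)$. The obstacle in proving such a bound is that confidence intervals are valid for fixed sample sizes and fixed trial numbers, while the strategy pairs sample sizes with trial numbers adaptively.

In this paper, we remove the trial number from the probabilistic part of the proof. If a suboptimal arm has $s$ samples and the best arm has $m$, then the current trial is at least $s+m+1$. A late pull of the suboptimal arm therefore forces an inequality that involves only $s$ and $m$. We count the pairs that satisfy it by linearity of expectation. The count needs no case analysis, no union bound over random sample sizes, and no sum over trials. It also bounds the pulls along every run, for all budgets at once.

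We next review earlier analyses, then give the proof, test its scope on a synthetic problem, and conclude.

\section{Background \& Related Works}

A UCB strategy adds an exploration term to an estimate of each arm's value and pulls the arm with the largest sum. At trial $t$, the term is chosen so that a fixed sample violates it with probability of order $t^{-\alpha}$.

In~\cite{auer}, the authors sum these probabilities over the trial number and two sample sizes. This triple sum converges only for $\alpha>3$. In~\cite[Theorem 2.1]{bcb}, the authors reach $\alpha>2$ by distinguishing three causes of a wrong pull: the best arm is underestimated, the pulled arm is overestimated, or the pulled arm has few samples. Each of the first two needs a union bound at every trial. The proof in~\cite{hu} is deferred to a supplement that is absent from the arXiv version, and we have not seen it. However, the argument of~\cite{bcb}, run with Lemma~\ref{lem} below, produces exactly their constant $\frac{\alpha+2}{\alpha-2}$. It is the simplest earlier route to the theorem that we know, and we take it as the baseline.

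Short proofs based on a single good event are available when the confidence level is fixed in advance from the budget~\cite{ls,kri}. They do not apply directly to ER-UCB, whose early intervals can fail with a probability that does not shrink with the budget. Bandits with nonlinear criteria have been treated through a modulus of continuity~\cite{zimin,cassel}, which is the role that the square root plays here.

The closest idea to ours is due to Audibert, Munos and Szepesv\'ari~\cite{ams}. To bound the tail of the number of pulls, they compare the two indices separately with a threshold, and use monotonicity in $t$ to evaluate the best arm's index at a sum of sample sizes. We borrow this use of monotonicity. Our step is to apply it to both arms in a single inequality, and to count the solutions of that inequality directly. The confidence bound itself is that of~\cite{hu}, and we prove it again.

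\section{Extreme-Region UCB Bandit}

This section fixes the model, derives the confidence bound, and then proves the regret theorem.

\subsection{Bandit formulation}

Arm $i\in\{1,\dots,K\}$ has an i.i.d.\ sequence of copies of a feedback $X_i$, and its $s$-th pull reveals the $s$-th copy. As in the AutoML setting of~\cite{hu}, $X_i\in[0,1]$. Unbounded feedbacks are discussed after Theorem~\ref{thm}. Fix $\theta>0$ and $\beta\ge0$, and put
\[
Y_i=X_i-\beta,\qquad Z_i=(X_i-\beta)^2,\qquad F(y,z)=y+\sqrt{z/\theta}.
\]
For $W\in\{Y_i,Z_i\}$, let $\mu_W$ be its mean and $\hat\mu_W^s$ the average of its first $s$ copies. The value of arm $i$, its estimate, and the estimation error are
\[
v_i=F(\mu_{Y_i},\mu_{Z_i}),\qquad
\Omega_i(s)=F(\hat\mu_{Y_i}^s,\hat\mu_{Z_i}^s),\qquad
D_i(s)=\Omega_i(s)-v_i.
\]
Let $i^*$ maximize $v_i$, and let $\Gamma_i=v_{i^*}-v_i$.

The moment condition is that a convex function $\psi$ satisfies, for every arm and both signs,
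\begin{equation}\label{moment}
\ln\mathbb{E}\,e^{\pm\lambda(W-\mu_W)}\le\psi(\lambda),
\qquad \lambda\ge0,\quad W\in\{Y_i,Z_i\}.
\end{equation}
This is the condition of~\cite{bcb}, and it is the one that~\cite{hu} applies to $Y_i$ and $Z_i$ in deriving the strategy. The display in~\cite{hu} is misprinted, with reversed inequalities and an absolute value. Read literally, it would exclude its own example $\psi(\lambda)=\lambda^2/8$.

\subsection{Deduction}

\subsubsection*{The strategy}

For $\epsilon,x\ge0$, write the Legendre--Fenchel transform and its inverse as
\[
\psi^*(\epsilon)=\sup_{\lambda>0}\bigl(\lambda\epsilon-\psi(\lambda)\bigr),\qquad
r(x)=\inf_{\lambda>0}\frac{x+\psi(\lambda)}{\lambda}.
\]
The function $r$ is nonnegative and nondecreasing, and $r(x)<\epsilon$ exactly when $x<\psi^*(\epsilon)$. Thus $r=(\psi^*)^{-1}$ whenever the ordinary inverse exists. The exploration term is
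\[
\Psi(s,t)=F(\epsilon,\epsilon),\qquad\text{where }\epsilon=r\Bigl(\frac{\alpha\ln t}{s}\Bigr).
\]
It is nondecreasing in $t$. Let $T_i(t)$ count the pulls of arm $i$ in the first $t$ trials. The $(\alpha,\psi)$-ER-UCB strategy pulls each arm once and afterwards selects
\begin{equation}\label{rule}
I_t\in\argmax_{i}\ \Omega_i\bigl(T_i(t-1)\bigr)+\Psi\bigl(T_i(t-1),t\bigr),
\end{equation}
with ties broken arbitrarily.

\subsubsection*{The confidence bound}

\begin{lemma}\label{lem}
Under~(\ref{moment}), for every arm $i$, all fixed $s,t\ge1$, and either sign,
\[
\Pr\bigl[\pm D_i(s)>\Psi(s,t)\bigr]\le2t^{-\alpha}.
\]
\end{lemma}

\begin{proof}
Let $x=\alpha\ln t/s$. For $W\in\{Y_i,Z_i\}$ and $\lambda>0$, Markov's inequality for $e^{\pm\lambda s(\hat\mu_W^s-\mu_W)}$ gives
\[
\Pr\Bigl[\pm(\hat\mu_W^s-\mu_W)>\frac{x+\psi(\lambda)}{\lambda}\Bigr]\le e^{-sx}=t^{-\alpha}.
\]
Let the threshold decrease to its infimum $\epsilon=r(x)$. With probability at least $1-2t^{-\alpha}$, we then have $\pm(\hat\mu_W^s-\mu_W)\le\epsilon$ for both choices of $W$. This implies $\pm D_i(s)\le F(\epsilon,\epsilon)$, because $F$ increases in each argument and $F(y+\epsilon,z+\epsilon)\le F(y,z)+F(\epsilon,\epsilon)$.
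\end{proof}

\subsection{Theoretical Analysis}

Fix a score level $\rho$. Let $p_i=\Pr[X_i\ge\rho]$, $p^*=\max_ip_i$ and $\Theta_i=p^*-p_i$. We keep the standing assumption of~\cite{hu} that an arm of largest value also has the largest $p_i$. That is, $\Gamma_i=0$ implies $\Theta_i=0$.

\begin{definition}[Extreme-region regret~\cite{hu}]
The regret after $n$ trials is
\[
\mathrm{R}_n=np^*-\mathbb{E}\sum_{t=1}^np_{I_t}=\sum_{i:\Gamma_i>0}\Theta_i\,\mathbb{E}\,T_i(n).
\]
\end{definition}

\begin{theorem}[Regret of $(\alpha,\psi)$-ER-UCB]\label{thm}
Let~(\ref{moment}) hold, let $\alpha>2$, and put $\epsilon_i=\Gamma_i^2/[4(1+\theta^{-1})^2]$. For every $n\ge1$,
\[
\mathrm{R}_n\le\sum_{i:\Gamma_i>0}\Theta_i\left(\frac{\alpha\ln n}{\psi^*(\epsilon_i)}+1+\frac{4}{(\alpha-1)(\alpha-2)}\right).
\]
\end{theorem}

The bracket is read as $+\infty$ if $\psi^*(\epsilon_i)$ is not positive. The additive constant is smaller than $1+\frac4{\alpha-2}=\frac{\alpha+2}{\alpha-2}$, so the statement contains Theorem~1 of~\cite{hu}.

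\begin{proof}
Fix an arm with $\Gamma_i>0$, and put $a=\theta^{-1/2}$. On $[0,1]$, both $x-\beta$ and $|x-\beta|$ vary by at most $1$, so $\Gamma_i\le1+a\le\frac32(1+a^2)$. Hence $\sqrt{\epsilon_i}\le\frac34\le1+a^2-a$, and
\begin{equation}\label{gap}
2F(\epsilon_i,\epsilon_i)=2\sqrt{\epsilon_i}\,(\sqrt{\epsilon_i}+a)\le\Gamma_i.
\end{equation}

Call a pair $(s,m)$ of positive integers \emph{bad} if
\[
D_i(s)-D_{i^*}(m)>\Psi(s,s+m+1)+\Psi(m,s+m+1),
\]
and let $N_i$ be the number of bad pairs. Lemma~\ref{lem}, applied to $D_i(s)$ and $-D_{i^*}(m)$, shows that a fixed pair is bad with probability at most $4(s+m+1)^{-\alpha}$. Therefore
\begin{equation}\label{mean}
\mathbb{E}\,N_i\le\int_0^\infty\!\!\int_0^\infty\frac{4\,dx\,dy}{(x+y+1)^{\alpha}}=\frac4{(\alpha-1)(\alpha-2)}.
\end{equation}

Let $u=\alpha\ln n/\psi^*(\epsilon_i)$. Suppose that arm $i$ is pulled at a trial $t\le n$ when it already has $s>u$ samples, and let $m\ge1$ be the number of samples that $i^*$ has then. Since $\alpha\ln t/s<\psi^*(\epsilon_i)$, (\ref{gap}) gives $2\Psi(s,t)<\Gamma_i$. By the rule~(\ref{rule}),
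\[
D_i(s)-D_{i^*}(m)\ \ge\ \Gamma_i-\Psi(s,t)+\Psi(m,t)\ >\ \Psi(s,t)+\Psi(m,t).
\]
As $t\ge s+m+1$, the pair $(s,m)$ is bad. Different pulls of arm $i$ have different $s$, and at most $u+1$ of them have $0\le s\le u$. Thus
\begin{equation}\label{path}
T_i(n)\le\frac{\alpha\ln n}{\psi^*(\epsilon_i)}+1+N_i.
\end{equation}
Take expectations, apply~(\ref{mean}), and sum with the weights $\Theta_i$.
\end{proof}

The variable $N_i$ does not depend on $n$, so~(\ref{path}) holds on every run for all budgets simultaneously.

The range of the feedbacks and the formula for $\epsilon_i$ were used only to obtain~(\ref{gap}). Hence the theorem holds for arbitrary real feedbacks satisfying~(\ref{moment}), with any $\epsilon_i>0$ that satisfies~(\ref{gap}). The stated $\epsilon_i$ does so exactly when $\Gamma_i\le2(1+a^2)(1+a^2-a)$. Section~\ref{syn} shows that this choice of $\epsilon_i$ cannot work for all gaps.

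For Hoeffding's strategy, no moment assumption is needed.

\begin{corollary}[Regret of Hoeffding's ER-UCB]
Let $X_i\in[0,1]$, $\psi(\lambda)=\lambda^2/8$ and $\alpha>2$. For every $\beta\ge0$,
\[
\mathrm{R}_n\le\sum_{i:\Gamma_i>0}\Theta_i\left(\frac{8\alpha(1+\theta^{-1})^4\ln n}{\Gamma_i^4}+1+\frac4{(\alpha-1)(\alpha-2)}\right).
\]
\end{corollary}

\begin{proof}
Here $\psi^*(\epsilon)=2\epsilon^2$. Hoeffding's lemma~\cite{hoef} states that a variable confined to an interval of length $1$ satisfies~(\ref{moment}) with this $\psi$. For $\beta\le1$ this covers $Y_i$ and $Z_i$, and Theorem~\ref{thm} applies.

For $\beta>1$ it covers $Y_i$ and $Z_i/(2\beta-1)$. If two numbers in $[\beta-1,\beta]$ differ by $\delta$, their squares differ by at least $\delta(2\beta-2+\delta)\ge(2\beta-1)\delta^2$. So a one-sided error of at most $\epsilon$ in the mean of $Z_i/(2\beta-1)$ gives an error of at most $\sqrt\epsilon$, on the same side, in $\sqrt{\mu_{Z_i}}$. Lemma~\ref{lem} follows as before, and it is the only probabilistic input to the theorem.
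\end{proof}

The corollary in~\cite{hu} is printed with $(1-\theta^{-1})^4$, whereas substitution in the theorem gives $(1+\theta^{-1})^4$. The printed form also follows when $\theta\le\frac14$, which includes the values recommended there. In that range $a\ge2$, and the choice $\sqrt{\epsilon_i}=\Gamma_i/[2(a^2-1)]\le\frac12\le a^2-1-a$ satisfies~(\ref{gap}).

\section{A Synthetic Problem}\label{syn}

A deterministic problem shows why we retained the bounded setting and corrected the sign. The calculation parallels the one for classical UCB in~\cite{sae}.

Let arms $1$ and $2$ always return $M>0$ and $0$. Take $\rho=M$, $\beta=0$, $\theta=1$, $\alpha=4$ and $\psi(\lambda)=\lambda^2/8$. Then~(\ref{moment}) holds, $\Gamma_2=2M$ and $\Theta_2=1$. No pair is bad, so~(\ref{path}) with a small enough $\epsilon_2$ gives $T_2(n)=O(\ln n)$. The last pull of arm $1$ within $n$ trials therefore occurs at a trial $t=n-O(\ln n)$, when its exploration term is $o(1)$. At that trial, (\ref{rule}) gives $\sqrt{2\ln t/T_2(n)}\le2M+o(1)$. Hence
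\[
\mathrm{R}_n\ge\bigl(1-o(1)\bigr)\frac{\ln n}{2M^2}.
\]
We draw two conclusions.
\begin{itemize}
\item For $M=10$, the regret is at least $(0.005-o(1))\ln n$, while the formula in Theorem~1 of~\cite{hu} evaluates to $0.0032\ln n+3$. That formula thus requires a limit on the gaps, such as the one that $X_i\in[0,1]$ provides.
\item For $M=1$, the regret is unbounded, while the factor $(1-\theta^{-1})^4$ would bound it by $3$. The printed sign in the corollary thus cannot be kept for all $\theta$.
\end{itemize}

\section{Conclusion}

This paper proves the regret theorem of ER-UCB from Markov's inequality and one count. Every pull of a suboptimal arm beyond its logarithmic allowance marks its own bad pair of sample sizes, and an elementary integral bounds the expected number of such pairs. This replaces the trial-by-trial case analysis, lowers the additive constant, and controls all budgets with one random variable per arm.

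\end{document}
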